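\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\gt}{g^{\mathrm{target}}}
\newcommand{\go}{g^{\mathrm{output}}}
\newcommand{\lp}{\ell^{\mathrm{precision}}}
\newcommand{\lr}{\ell^{\mathrm{recall}}}
\newcommand{\ls}{\ell^{\mathrm{scalar}}}
\DeclareMathOperator{\Prec}{prec}
\DeclareMathOperator{\Rec}{rec}

\title{Precision and Recall Learning by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
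\textit{Precision} and \textit{recall} can both be learned from a single random
correct label per input. Cohen, Mansour, Moran and Shao proved that, for a finite
class $\cH$ containing the target, maximum likelihood brings both losses below
$\epsilon$ after $O(\log(|\cH|/\delta)/\epsilon)$ examples. We prove this theorem
by comparing two fractions that have the same numerator. The argument needs no
tail inequality and no distance between distributions, and it gives the sample
size $\ln(|\cH|/\delta)/\epsilon$ of the classical Occam bound, constant
included. We also give a short proof of their agnostic upper bound, which
improves the approximation factor from $5$ to $3$.
\end{abstract}

\section{Introduction}

\textit{Precision} and \textit{recall} describe the two ways in which a predicted
set can be wrong. A list of recommended songs has poor precision if the listener
dislikes much of it, and poor recall if it omits much of what the listener likes.
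Training data often speak only to the second kind of error, since a listening
history records a few liked songs and no disliked ones.

Cohen, Mansour, Moran and Shao~\cite{CMMS25} gave a PAC model for this situation,
in which each training input arrives with one label drawn uniformly from its set
of correct labels. Precision cannot be estimated from such data, and a hypothesis
that outputs every label is never contradicted. Their main theorem says that,
nevertheless, precision and recall can be learned together at the rate of
ordinary realizable classification.

For classification, that rate has a familiar proof~\cite{BEHW87}: a hypothesis of
accuracy $a$ survives $m$ examples with probability $a^m$, and one takes a union
bound. We show that this proof also works with ``precision'' in place of
``accuracy''. The idea is to regard the $m$ observed labels as one random point of
a Cartesian product.

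\paragraph{Our Contributions}
\begin{itemize}
\item \textbf{Realizable Setting:} We give a counting proof of the main
theorem, \cite[Theorem~1]{CMMS25}, for the same maximum likelihood rule and under
the same assumptions. One computation handles both losses. The only probabilistic
tools are independence and the union bound.
\item \textbf{Agnostic Setting:} We derive the companion result,
\cite[Theorem~4]{CMMS25}, from two inequalities about set sizes, with a different
learning rule. The factor $5$ becomes $3$ for the scalar loss and $2$ for the
Pareto loss. The proof also avoids a step of the original that does not hold as
stated (Remark~\ref{rem:triangle}).
\end{itemize}

\paragraph{Related Work}
The original proof of the realizable theorem~\cite[Section~5.1]{CMMS25} splits the
sample according to the ratio between output size and target size. It bounds the
empirical precision loss by the empirical recall loss and a sum of logarithms of
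these ratios, controls that sum through the probability of being consistent, and
returns to the true losses by empirical Bernstein bounds. We keep its algorithm,
and its use of a product to bound the probability of consistency given the inputs.

The shortest earlier route that we know goes through the convergence of maximum
likelihood in Hellinger distance~\cite{WS95,Zha06}. Following Foster, Block and
Misra~\cite{FBM24}, Joshi et al.~\cite[Proposition~1]{JLB25} combine this
convergence with a change of measure to learn from an optimal demonstrator.
Applied to uniform distributions on the output sets, their result bounds the
precision loss. Section~\ref{sec:overview} compares our proof with the most
compact form of this route.

The preference of the likelihood for small consistent sets is known as the size
principle~\cite{Ten99}. In later work, Cohen et al.~\cite{CMMS26} study a single
unknown set, with no inputs. They analyze the smallest consistent set, and they
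use the fact that precision and recall differ by a ratio of sizes. Our realizable
proof applies this fact to a product of $m$ sets. Our agnostic rule has the
min--max form of minimum distance estimation~\cite{Yat85,DL01}. Its closest
relative is the modified maximum likelihood rule of~\cite[Theorem~7]{CMMS25},
which also filters by recall and compares output sizes in pairs, there by means of
truncated logarithms.

\section{Model}

We use the model of~\cite{CMMS25}. A hypothesis $g$ assigns a finite set of labels
$g(x)\subseteq\cY$ to each input $x\in\cX$. The learner knows a finite class $\cH$
of hypotheses. It knows neither the input distribution $\cD$ nor the target
hypothesis $\gt$, whose sets are nonempty. It receives independent examples
$(x_1,v_1),\dots,(x_m,v_m)$, where $x_i\sim\cD$ and, given $x_i$, the label $v_i$
is uniform on $\gt(x_i)$. The setting is \textit{realizable} if $\gt\in\cH$, and
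\textit{agnostic} if $\gt$ is arbitrary.

The precision and recall of $g$ at $x$ are
\[
\Prec(g,x)=\frac{|g(x)\cap\gt(x)|}{|g(x)|}\,,\qquad
\Rec(g,x)=\frac{|g(x)\cap\gt(x)|}{|\gt(x)|}\,,
\]
with $\Prec(g,x)=1$ when $g(x)=\emptyset$. The corresponding losses are
\[
\lp(g)=1-\E_{x\sim\cD}[\Prec(g,x)]\,,\qquad
\lr(g)=1-\E_{x\sim\cD}[\Rec(g,x)]\,.
\]
Throughout, $\epsilon,\delta\in(0,1)$. There are two ways to measure success in
the agnostic setting.

\paragraph{Scalar-Loss Objective}
Put $\ls(g)=\frac12\big(\lp(g)+\lr(g)\big)$. The learner aims for
$\ls(\go)\le\alpha\min_{h\in\cH}\ls(h)+\epsilon$ with a small factor $\alpha$.

\paragraph{Pareto-Loss Objective}
The learner is told that some member of $\cH$ has precision loss $p$ and recall
loss $r$. The notation $(p,r)\Rightarrow(p',r')$ means that it can then reach
losses at most $p'+\epsilon$ and $r'+\epsilon$, with probability at least
$1-\delta$, from $\mathrm{poly}(\log|\cH|,1/\epsilon,1/\delta)$ examples.

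\section{Main Results}

\paragraph{The Realizable Setting}
The maximum likelihood rule returns a hypothesis $g\in\cH$ that maximizes
\[
L(g)=\prod_{i=1}^m\frac{\mathbf 1(v_i\in g(x_i))}{|g(x_i)|}\,,
\]
where a factor with $g(x_i)=\emptyset$ is read as $0$. The following is
\cite[Theorem~1]{CMMS25} with leading constant~$1$.

\begin{theorem}\label{thm:realizable}
Suppose that $\gt\in\cH$ and $m\ge\ln(|\cH|/\delta)/\epsilon$. With probability at
least $1-\delta$, every maximizer $\go$ of $L$ over $\cH$ has
\[
\lp(\go)\le\epsilon\qquad\text{and}\qquad\lr(\go)\le\epsilon\,.
\]
\end{theorem}

\paragraph{The Agnostic Setting}
The guarantees stated in~\cite[Theorem~4]{CMMS25} are $\alpha=5$ and
$(p,r)\Rightarrow(5(p+r),r)$. The next theorem implies both, with the same order
of sample size. The two rules it refers to are defined in
Section~\ref{sec:agnostic}.

\begin{theorem}\label{thm:agnostic}
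Let $\gt$ be arbitrary and let $m\ge 32\ln(4|\cH|^2/\delta)/\epsilon^2$. With
probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item[(i)] The output of the scalar rule has
$\ls(\go)\le 3\min_{h\in\cH}\ls(h)+\epsilon$.
\item[(ii)] If some $h\in\cH$ has $\lp(h)\le p$ and $\lr(h)\le r$, then the output
of the Pareto rule with parameter $r$ has $\lp(\go)\le 2(p+r)+\epsilon$ and
$\lr(\go)\le r+\epsilon$.
\end{enumerate}
In particular, $(p,r)\Rightarrow(2(p+r),r)$.
\end{theorem}

\section{Proof Overview}\label{sec:overview}

\paragraph{From Recall to Precision Through Boxes}
A set that is no larger than the target set has precision at least its recall,
because the two fractions share a numerator. We cannot use this at a single input,
since a likelihood maximizer may be too large at some inputs and too small at
others. But the \textit{box} $g(x_1)\times\dots\times g(x_m)$ of a maximizer is
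never larger than the box of the target, so we can use it for boxes. The recall of
the box is the probability that $g$ is consistent with the labels. The precision
of the box is a product of $m$ independent factors, each with mean $1-\lp(g)$.

\paragraph{Comparison With the Hellinger Argument}
Specialized to this model and stripped of its general lemmas, the Hellinger
argument reads
\[
\Pr\big(L(g)\ge L(\gt)\big)
\le\E\sqrt{\frac{L(g)}{L(\gt)}}
=\Big(\E_x\sqrt{\Prec(g,x)\Rec(g,x)}\Big)^m
\le\big(1-\ls(g)\big)^m .
\]
Besides independence and a union bound, it takes three steps: Markov's inequality
for the square root of the likelihood ratio, the evaluation of a Hellinger
affinity, and the AM--GM inequality to return to the losses. Our proof replaces
these three steps by one comparison of denominators, and involves no measure of
closeness other than precision and recall. It also gives more. Its bound,
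Eq.~\eqref{eq:single} below, has the larger of the two losses in place of their
average, which saves a factor of $2$ in the sample size of
Theorem~\ref{thm:realizable}.

\paragraph{Comparing Sizes in the Agnostic Setting}
A hypothesis $g$ with good recall can have poor precision only if its sets are too
large. We cannot see the sizes of the target sets, but another hypothesis $h$ can
serve as a witness: if $h$ is much smaller than $g$ and still has good recall,
then $g$ is too large. We score each hypothesis by the strongest witness against
it. A good hypothesis has no strong witness against it, and is itself a strong
witness against every hypothesis that is far too large.

\section{Algorithms and Proofs}

\subsection{Maximum Likelihood in the Realizable Case}

Write $\mathbf v=(v_1,\dots,v_m)$ and $B_g=g(x_1)\times\dots\times g(x_m)$. Then
$L(g)=1/|B_g|$ if $\mathbf v\in B_g$, and $L(g)=0$ otherwise. So maximum
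likelihood is the following rule.

\begin{framed}
\noindent\textbf{Algorithm (realizable case):} Among the hypotheses $g\in\cH$
whose box $B_g$ contains $\mathbf v$, return one whose box is smallest.
\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:realizable}]
Fix $g\in\cH$ and condition on $x_1,\dots,x_m$. This fixes the boxes $B=B_g$ and
$T=B_{\gt}$, and $\mathbf v$ is a uniformly random point of $T$. The target is one
of the candidates, so $g$ can be a maximizer only if $\mathbf v\in B$ and
$|B|\le|T|$. When $0<|B|\le|T|$, the conditional probability that $g$ is a
maximizer is therefore at most
\[
\frac{|B\cap T|}{|T|}\;\le\;\frac{|B\cap T|}{|B|}\,,
\]
and otherwise it is zero. Boxes intersect coordinate by coordinate, so these two
fractions equal $\prod_i\Rec(g,x_i)$ and $\prod_i\Prec(g,x_i)$. Thus each of the
two products bounds the conditional probability, whatever the inputs are. Taking
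expectations over the independent inputs gives
\begin{equation}\label{eq:single}
\Pr(g\text{ is a maximizer})\le
\min\Big\{\big(1-\lr(g)\big)^m,\ \big(1-\lp(g)\big)^m\Big\}\,.
\end{equation}
If either loss of $g$ exceeds $\epsilon$, this is at most
$e^{-\epsilon m}\le\delta/|\cH|$. A union bound over all such $g$ finishes the
proof.
\end{proof}

\begin{remark}
If all hypotheses output singletons, then both losses equal the classification
error and the maximizers are the consistent hypotheses. In that case
Eq.~\eqref{eq:single} is an equality, and the proof is the classical one
of~\cite{BEHW87}.
\end{remark}

\subsection{Size Comparison in the Agnostic Case}\label{sec:agnostic}

Define the \textit{excess} of $g$ over $h$ at $x$ by
\[
\rho(g,h,x)=
\begin{cases}
1-|h(x)|/|g(x)| & \text{if } |g(x)|>|h(x)|,\\
0 & \text{otherwise,}
\end{cases}
\]
and let $\rho(g,h)=\E_{x\sim\cD}[\rho(g,h,x)]$. The learner can compute the
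averages
\[
\widehat\rho(g,h)=\frac1m\sum_{i=1}^m\rho(g,h,x_i)\,,\qquad
\widehat r(h)=\frac1m\sum_{i=1}^m\mathbf 1(v_i\notin h(x_i))\,,
\]
whose means are $\rho(g,h)$ and $\lr(h)$.

\begin{framed}
\noindent\textbf{Algorithm (agnostic case):} Give each $g\in\cH$ the score
\[
s(g)=\max_{h\in\cH}\big(\widehat\rho(g,h)-\widehat r(h)\big)\,.
\]
\begin{itemize}
\item \textbf{Scalar rule:} return a hypothesis $g\in\cH$ minimizing
$s(g)+2\widehat r(g)$.
\item \textbf{Pareto rule with parameter $r$:} return a hypothesis $g\in\cH$
minimizing $s(g)$ subject to $\widehat r(g)\le r+\epsilon/8$ (or any hypothesis,
if none meets this constraint).
\end{itemize}
\end{framed}

The analysis rests on one lemma, whose proof follows that of the theorem.

\begin{lemma}\label{lem:excess}
Any two hypotheses $g,h$ satisfy
\begin{align}
\rho(g,h)&\le\lp(g)+\lr(h)\,,\label{eq:a}\\
\lp(g)&\le\lr(g)+\rho(g,h)+\lp(h)\,.\label{eq:b}
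\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Let $\eta=\epsilon/8$. By Hoeffding's inequality~\cite{Hoe63}, an average of $m$
IID variables in $[0,1]$ differs from its mean by more than $\eta$ with
probability at most $2e^{-2m\eta^2}\le\delta/(2|\cH|^2)$. There are at most
$2|\cH|^2$ averages $\widehat\rho(g,h)$ and $\widehat r(h)$. So, with probability
at least $1-\delta$, all of them are within $\eta$ of their means. We work on this
event. For all $g,h\in\cH$ we then have
\begin{align}
s(g)&\le\lp(g)+2\eta\,,\label{eq:upper}\\
\lp(g)&\le s(g)+\lr(g)+\lp(h)+\lr(h)+2\eta\,.\label{eq:lower}
\end{align}
The first line is Eq.~\eqref{eq:a} applied to each term of the maximum. The second
is Eq.~\eqref{eq:b} combined with $\rho(g,h)\le s(g)+\lr(h)+2\eta$.

(i) Let $g$ be the output of the scalar rule and let $h\in\cH$ be arbitrary. Using
Eq.~\eqref{eq:lower}, then the choice of $g$, and then Eq.~\eqref{eq:upper} for
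$h$, we get
\begin{align*}
\lp(g)+\lr(g)
&\le s(g)+2\widehat r(g)+\lp(h)+\lr(h)+4\eta\\
&\le s(h)+2\widehat r(h)+\lp(h)+\lr(h)+4\eta\\
&\le 2\lp(h)+3\lr(h)+8\eta\,.
\end{align*}
Hence $\ls(g)\le3\ls(h)+\epsilon/2$.

(ii) The given $h$ meets the constraint $\widehat r(h)\le r+\eta$. So the output
$g$ of the Pareto rule has $\lr(g)\le r+2\eta$ and, by Eq.~\eqref{eq:upper},
$s(g)\le s(h)\le p+2\eta$. Now Eq.~\eqref{eq:lower} gives
$\lp(g)\le2(p+r)+6\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
Fix $x$ and write $a=|g(x)|$, $b=|h(x)|$, $t=|\gt(x)|$ and
$\sigma=1-\rho(g,h,x)$. We claim that
\begin{equation}\label{eq:products}
\Prec(g,x)\cdot\Rec(h,x)\le\sigma
\qquad\text{and}\qquad
\Rec(g,x)\cdot\sigma\cdot\Prec(h,x)\le\Prec(g,x)\,.
\end{equation}
If $a=0$, both right-hand sides are $1$. If $a>0$ and $b=0$, both left-hand sides
are $0$. Otherwise $\sigma=\min(1,b/a)$. The first product is at most $1$, and
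also at most $\frac ta\cdot\frac bt=\frac ba$. The second product is at most
\[
\frac{|g(x)\cap\gt(x)|}{t}\cdot\frac ba\cdot\frac tb=\Prec(g,x)\,.
\]
This proves the claim. Numbers $z_j\in[0,1]$ satisfy
$1-\prod_jz_j\le\sum_j(1-z_j)$. Applying this to the two products in
Eq.~\eqref{eq:products} and taking expectations over $x$ gives Eqs.~\eqref{eq:a}
and~\eqref{eq:b}.
\end{proof}

\begin{remark}\label{rem:triangle}
The proof of the factor $5$ in~\cite[Section~5.3.2]{CMMS25} applies the triangle
inequality to sample averages of
$d(A,B)=|A\setminus B|/|A|+|B\setminus A|/|B|$. That inequality can fail:
$d(\{1\},\{2\})=2$, whereas $d(\{1\},\{1,2\})=d(\{1,2\},\{2\})=\frac12$.
Theorem~\ref{thm:agnostic} shows that the statement of~\cite[Theorem~4]{CMMS25} is
nonetheless true. We make no claim about the factor attained by the algorithm used
there.
\end{remark}

\section{Discussion}

The proof of Theorem~\ref{thm:realizable} never forms an empirical precision loss.
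The true precision appears directly, as a bound on the rate at which a hypothesis
survives comparison with the target. This explains why learning precision costs no
more examples than the Occam bound, although precision cannot be estimated.

Two questions raised in~\cite{CMMS25} are not settled here. The first is the best
factor $\alpha$ for the scalar loss, which lies between their lower bound of
$1.05$ and the upper bound of $3$ in Theorem~\ref{thm:agnostic}. The second is
which infinite classes are learnable. Both of our proofs take a union bound over
$\cH$, so they do not address it.

\end{document}
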